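# Adaptive Strategies That Use Only the Signs of Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strategy in a repeated game is *sign-based* if the mixed action it prescribes depends only on which actions have non-negative regret. No such strategy is Hannan-consistent. We show that some of them nevertheless eliminate regret in every finite game when all players use them, and we determine which: exactly those that satisfy Luce's choice axiom. One example is uniform choice among the better actions, the $l_1$ strategy of Hart and Mas-Colell [2001]. Regrets then vanish almost surely at rate $\sqrt{\log t/t}$, and the exponent is optimal. The signs of conditional regrets lead in the same way to correlated equilibria. The analysis compares the play with its time reversal.

*Keywords:* adaptive strategies, better replies, correlated equilibrium, Luce's choice axiom, regret, time reversal.

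*JEL Classification:* C72, C73, D83.

## 1. Introduction

A player who looks back on a repeated game may know which actions would have served him better, without knowing by how much. We ask whether this is enough for learning.

The *regret* for an action is the amount by which its constant use, against the realized actions of the others, would have raised the player's average payoff. An action is *better* if its regret is non-negative. A strategy is *Hannan-consistent* if it makes all regrets non-positive in the limit, whatever the others do (Hannan [1957]). When every player's regrets behave in this way, the empirical distribution of play approaches the *Hannan set*, the set of coarse correlated equilibria.

Hart and Mas-Colell [2001] derived a large class of Hannan-consistent strategies from smooth potentials. For each $1<p<\infty$ it contains the $l_p$ strategy, whose probabilities are proportional to the $(p-1)$-th powers of the positive regrets. The case $p=2$ is regret-matching (Hart and Mas-Colell [2000]); for rates see Cesa-Bianchi and Lugosi [2003] and Kwon [2026]. At both ends of this family continuity is lost, and consistency with it. The end $p=\infty$ is fictitious play, which fails even against itself (Fudenberg and Kreps [1993]). The end $p=1$ chooses uniformly among the better actions. Example 2.5 of Hart and Mas-Colell [2001] defeats it with an opponent who watches the sign of one of the player's regrets. What happens when the opponents are adaptive players of the same kind appears not to have been asked.

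We answer this question for all *sign-based* strategies, that is, all maps from the set of better actions to a mixed action. Such a map is a stochastic choice rule whose menu is the set of better actions. It is a *Luce rule* (Luce [1959]) if it chooses from the menu with probabilities proportional to fixed positive weights. Our main result, Theorem 3.3, is that

> a sign-based strategy, used by all players, leads to the Hannan set in every finite game if and only if it is a Luce rule.

Different players may use different Luce rules. No inertia, smoothing or experimentation is added. Regrets vanish at rate $\sqrt{\log t/t}$, and the logarithm disappears when expected regrets are averaged over time scales.

We know of no earlier convergence theorem, valid in all games, for strategies that use only these signs. Cahn [2004] studies regret-based procedures against opponents who react little to any single move; our players react abruptly. Under finite or fading memory the signs of regrets suffice to reach pure equilibria of weakly acyclic games (Marden, Arslan and Shamma [2007], Saran and Serrano [2012]), but in other games such procedures need not approach the correlated equilibria. Faster rates are known for algorithms that use numerical expected payoffs (for instance, Liu, Farina and Ozdaglar [2026]).

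Sufficiency starts from the observation behind Proposition 4.3 of Hart and Mas-Colell [2001]: playing an action leaves the cumulative regret for that action unchanged. We show that this gives the joint play an explicit invariant measure, under which the play run backward uses the same strategies. Bounding displacement by time reversal and entropy is a classical method (Nash [1958], Carne [1985], Lyons and Zheng [1988], Peyre [2008]). For necessity, a violation of Luce's axiom yields a cycle like those of Ville [1951] in demand theory. Other players, circling as in Shapley [1964] and Jordan [1993], then drive the violator around it.

Section 2 proves a general bound for games with vector payoffs. Section 3 contains the characterization, and Section 4 treats the rate and zero-sum games. Section 5 extends the results to correlated equilibria and to other opponents.

## 2. Weighted Strategies

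### 2.1. Model and Main Theorem

There are finitely many players, with finite action sets $S^i$. Put $S:=\prod_iS^i$, and let $A:S\to\mathbb R^d$ be a vector payoff. Given $X_0\in\mathbb R^d$ and the action profiles $s_1,s_2,\dots$, define $X_t:=X_{t-1}+A(s_t)$. Let $\mathcal X_T$ be the set of values of $X_T$ over all sequences in $S^T$. Since $X_T$ depends only on how often each profile occurs,
$$|\mathcal X_T|\le (T+1)^{|S|}.\tag{2.1}$$

Player $i$ has *weights* $w^i_k:\mathbb R^d\to\mathbb R_+$ for $k\in S^i$, with sum $Z^i$. In period $t$ he plays $k$ with probability $\sigma^i_k(X_{t-1})$, where $\sigma^i_k:=w^i_k/Z^i$. The players randomize independently. We impose two conditions.

**(W1)** $w^i_k(x+A(k,s^{-i}))=w^i_k(x)$ for all $x$, $k$ and $s^{-i}$.

**(W2)** $Z^i(X_0)>0$.

The first says that playing an action does not change its weight. The two together keep $Z^i(X_t)$ positive, so the play is well defined. Put
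$$Z(x):=\prod_iZ^i(x),\qquad V_T:=\sum_{x\in\mathcal X_T}\frac{Z(x)}{Z(X_0)} .$$

Fix a player $i$, a convex *potential* $P:\mathbb R^d\to\mathbb R_+$, and a subgradient $\Lambda(x)$ of $P$ at each point $x$. The following is Blackwell's [1956] condition, with a bound $b>0$.

**(B)** Whenever $Z(x)>0$, and for every $s^{-i}$, the numbers $\Lambda(x)\cdot A(k,s^{-i})$, $k\in S^i$, lie in an interval of length $b$ and have non-positive mean under $\sigma^i(x)$.

**Theorem 2.1.** *Suppose that all players satisfy (W1) and (W2), and that player $i$ satisfies (B). Let $T\ge1$.*

*(i) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P(X_T)\le P(X_0)+b\sqrt{\tfrac12T\log(V_T/\delta)}.$$

*(ii) If $P(X_0)=0$, then*
$$\sum_{t=1}^T\left(\frac{E[P(X_t)]}{t}\right)^2\le 2b^2\log V_T .$$

**Remarks.**

1. Neither $\Lambda$ nor the weights need be continuous. The continuity assumed in Theorem 2.1 of Hart and Mas-Colell [2001] is replaced by (W1), which concerns all the players.
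2. If $Z$ is bounded, then $\log V_T=O(\log T)$ by (2.1). The bound in (ii) is then what $E[P(X_t)]=O(\sqrt t)$ would give.

### 2.2. Proof of Theorem 2.1

Write $\sigma(s\mid x):=\prod_j\sigma^j_{s^j}(x)$, so that $Z(x)\sigma(s\mid x)=\prod_jw^j_{s^j}(x)$. By (W1), this product is the same at $x$ and at $x+A(s)$. Hence, whenever it is positive at either point,
$$Z(x)\,\sigma(s\mid x)=Z(x+A(s))\,\sigma(s\mid x+A(s)).\tag{2.2}$$

For $x$ with $Z(x)>0$, define the *backward play* from $x$ as follows. Put $X_T:=x$. For $t=T,T-1,\dots,1$, draw $s_t$ from $\sigma(\cdot\mid X_t)$ and put $X_{t-1}:=X_t-A(s_t)$. By (2.2), $Z$ stays positive. Let $Q_x$ be the resulting law of $(s_1,\dots,s_T)$.

**Lemma 2.2.** *If $(s_1,\dots,s_T)$ has positive probability in the actual play and leads to $X_T=x$, then*
$$\Pr(s_1,\dots,s_T)=\frac{Z(x)}{Z(X_0)}\,Q_x(s_1,\dots,s_T).$$

**Proof.** By (2.2), $\sigma(s_t\mid X_{t-1})=\sigma(s_t\mid X_t)\,Z(X_t)/Z(X_{t-1})$. Multiply over $t$. ∎

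**Proof of Theorem 2.1.** Put $g_t:=\Lambda(X_t)\cdot A(s_t)$, with the subgradient taken *after* the move. Convexity gives
$$P(X_t)-P(X_{t-1})\le g_t.\tag{2.3}$$

(i) Under $Q_x$, condition on $s_{t+1},\dots,s_T$ and $s_t^{-i}$. Then $X_t$ is determined and $s^i_t$ has law $\sigma^i(X_t)$. By (B), $g_t$ has non-positive conditional mean and lies in an interval of length $b$. The Hoeffding–Azuma inequality, applied to $g_T,\dots,g_1$ in that order, gives
$$Q_x\Big[\sum_tg_t>r\Big]\le e^{-2r^2/(Tb^2)}\qquad (r>0).$$
Apply Lemma 2.2 and sum over $x\in\mathcal X_T$. In the actual play, $\sum_tg_t>r$ has probability at most $V_Te^{-2r^2/(Tb^2)}$. Together with (2.3) this proves (i).

(ii) Let $\pi_t$ be the law of $X_t$, and put $H_t:=E\log[Z(X_t)/\pi_t(X_t)]$. Jensen's inequality gives $H_T-H_0\le\log V_T$.

Let $\nu_t(\cdot\mid x)$ be the actual conditional law of $s_t$ given $X_t=x$. For a pair $(s,x)$ of positive probability, put $x':=x-A(s)$. Then $\pi_t(x)\nu_t(s\mid x)=\pi_{t-1}(x')\sigma(s\mid x')$, and so (2.2) yields
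$$\log\frac{\nu_t(s\mid x)}{\sigma(s\mid x)}=\log\frac{Z(x)}{\pi_t(x)}-\log\frac{Z(x')}{\pi_{t-1}(x')}.$$
Thus $h_t:=H_t-H_{t-1}$ is the expected relative entropy of $\nu_t(\cdot\mid X_t)$ with respect to $\sigma(\cdot\mid X_t)$.

By (B) and Hoeffding's lemma, for $\theta>0$,
$$\log\sum_s\sigma(s\mid x)\,e^{\theta\Lambda(x)\cdot A(s)}\le\theta^2b^2/8 .$$
The variational formula for relative entropy therefore gives $\theta E[g_t]\le h_t+\theta^2b^2/8$. Optimizing over $\theta$, we get $E[g_t]\le b\sqrt{h_t/2}$.

Now use (2.3) and Hardy's inequality, $\sum_t(t^{-1}\sum_{\tau\le t}a_\tau)^2\le4\sum_ta_t^2$:
$$\sum_{t\le T}\left(\frac{E[P(X_t)]}t\right)^2\le\frac{b^2}2\sum_{t\le T}\Big(\frac1t\sum_{\tau\le t}\sqrt{h_\tau}\Big)^2\le2b^2\sum_{t\le T}h_t\le2b^2\log V_T.\qquad∎$$

## 3. Signs of Regrets

### 3.1. Model and Preliminary Results

Now let each player $i$ have a scalar payoff function $u^i:S\to\mathbb R$. His cumulative and average regrets are
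$$R^i_t(k):=\sum_{\tau\le t}\big[u^i(k,s^{-i}_\tau)-u^i(s_\tau)\big],\qquad D^i_t(k):=R^i_t(k)/t,$$
with $R^i_0:=0$. For $x\in\mathbb R^{S^i}$ let $B(x):=\{k:x_k\ge0\}$. Thus $B(R^i_t)$ is the set of better actions.

A *sign-based strategy* on $m\ge2$ actions assigns a mixed action $q(B)$ to every set $B$ of actions, and plays $q(B(R^i_t))$ in period $t+1$. It is a *Luce rule* if there are $c_k>0$, with $\sum_kc_k=1$, such that for every non-empty $B$,
$$q_k(B)=\frac{c_k}{\sum_{l\in B}c_l}\qquad (k\in B).$$
An action drawn from the better set stays in it, so a Luce rule never meets the empty set. Equal weights give the $l_1$ strategy.

Call $q$ *positive* if the support of $q(B)$ is exactly $B$ for every non-empty $B$. Say that a player *keeps regret* if $\liminf_t\max_kD^i_t(k)>0$ with positive probability.

**Lemma 3.1.** *If $q$ is not positive, then a player who uses it keeps regret in some one-person game.*

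**Proof.** Suppose first that $q(B)$ puts mass outside some non-empty $B$. Let the payoff be 1 on $B$ and 0 elsewhere. If the player never earns 1, his maximal regret is 1. Once he has earned 1, the better set is $B$ forever, and his maximal regret tends to the mass of $q(B)$ outside $B$.

Otherwise $q_k(B)=0$ for some $B$ and $k\in B$. Take $B$ to be the set of all actions if that is possible. Let the payoff be 1 at $k$, 0 on $B\setminus\{k\}$, and $-1$ elsewhere. By the choice of $B$, the first action lies in $B\setminus\{k\}$ with positive probability. The better set is then $B$ forever, and the regret for $k$ is 1. ∎

The next argument adapts Example 2.5 of Hart and Mas-Colell [2001].

**Proposition 3.2.** *No sign-based strategy is Hannan-consistent in all games.*

**Proof.** By Lemma 3.1 we may assume that $q$ is positive. The opponent names action 1 or action 2. The named action pays 1, the other of the two pays 0, and all remaining actions pay $-1$. With positive probability the player starts with 1 or 2, and then he never uses the remaining actions.

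Let the opponent name 1 when $R_t(1)<0$, and 2 otherwise. Then $R_t(1)\in\{-1,0\}$ always, the value $-1$ is followed by $0$, and $R_t(2)$ never falls. Whenever $t\ge 1$ and $R_t(1)=0$, the regret $R_t(2)$ rises by 1 with probability $q_1(\{1,2\})$. Hence $\liminf_tD_t(2)\ge q_1(\{1,2\})/2$ almost surely on this event. ∎

### 3.2. The Characterization

For a Luce player with weights $c^i_k$, put $\rho^i_t:=\sum_kc^i_k[D^i_t(k)]_+$. Let $\mathcal X_T$ be the set of possible values of $(R^i_T)_i$. Positive affine changes of payoffs do not affect sign-based play, so in (a) below we normalize payoffs to $[0,1]$.

**Theorem 3.3.**

*(a) Suppose that every player uses a Luce rule, in a finite game with payoffs in $[0,1]$. For each $i$, $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\rho^i_T\le\sqrt{\frac{\log(|\mathcal X_T|/\delta)}{2T}} .$$
*Moreover,*
$$\sum_{t\le T}\big(E[\rho^i_t]\big)^2\le2\log|\mathcal X_T| .$$
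*In particular, almost surely all positive regrets are $O(\sqrt{\log t/t})$, and the empirical distribution of play converges to the Hannan set.*

*(b) If a sign-based strategy $q$ is not a Luce rule, then there is a game with at most five players in which, when all of them use $q$, one of them keeps regret.*

**Remark.** If the payoffs are multiples of $1/K$, then $|\mathcal X_T|\le(2KT+1)^{\sum_i|S^i|}$. With equal weights, the time needed to reach regret $\varepsilon$ is thus polynomial in $\sum_i|S^i|$, $\log K$ and $1/\varepsilon$.

**Proof of (a).** Take $X_t:=(R^i_t)_i$ and $w^i_k(x):=c^i_k\mathbf 1\{x^i_k\ge0\}$. Playing $k$ adds 0 to $R^i(k)$, so (W1) holds. Since $Z^i\le1=Z^i(0)$, (W2) holds and $V_T\le|\mathcal X_T|$.

The potential $P(x):=\sum_kc^i_k[x^i_k]_+$ is convex. It has a subgradient $\Lambda(x)$ whose $i$-th block is $w^i(x)$ and whose other blocks vanish. For $l\in S^i$,
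$$\Lambda(x)\cdot A(l,s^{-i})=Z^i(x)\big[u^i(\sigma^i(x),s^{-i})-u^i(l,s^{-i})\big].\tag{3.1}$$
So (B) holds with $b=1$ and mean exactly zero, and Theorem 2.1 gives both bounds. For the last statement, take $\delta=T^{-2}$ and use (2.1) and the Borel–Cantelli lemma. ∎

The proof also applies to non-zero initial regrets, provided that each player starts with a better action. The bound on $V_T$ then acquires the factor $\prod_i1/\min_kc^i_k$, which does not depend on the initial regrets.

### 3.3. Counterexamples: Proof of Theorem 3.3(b)

By Lemma 3.1 we may assume that $q$ is positive. We first construct a loop in regret space. Distances are in the maximum norm.

**Lemma 3.4.** *Let $q$ be positive but not a Luce rule. There are $\eta>0$, $\lambda\in(1,3/2]$ and points $y_n\in\mathbb R^m$, with $y_{n+6}=y_n$, such that $y_0$ has a negative coordinate and the following holds. Put $p_n:=\lambda y_{n+1}-y_n$, and let $I_n$ be the segment from $y_n$ to $\lambda y_{n+1}$. Then every $y$ within $2\eta$ of $I_n$ satisfies*
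$$\max_ky_k\ge\eta\qquad\text{and}\qquad q(B(y))\cdot p_n\le0 .$$

**Proof.** If the odds $q_j(B)/q_k(B)$ never depended on $B$, then $q$ would be a Luce rule. So there are a set $B$, actions $j,k\in B$ and a number $r>0$ with
$$\frac{q_j(\{j,k\})}{q_k(\{j,k\})}<r<\frac{q_j(B)}{q_k(B)}.\tag{3.2}$$
Necessarily $|B|\ge3$. Let $\kappa$ be the least positive probability used by $q$, and put $C:=2+2/\kappa$. For small $\varepsilon>0$, consider the closed polygon with the following vertices.

| vertex | coordinate $j$ | coordinate $k$ | rest of $B$ | outside $B$ |
|---|---|---|---|---|
| 1 | $\varepsilon$ | $r$ | $-\varepsilon$ | $-1$ |
| 2 | $1+C\varepsilon$ | $\varepsilon$ | $-\varepsilon$ | $-1$ |
| 3 | $1+\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $-1$ |
| 4 | $\varepsilon$ | $r+\varepsilon$ | $\varepsilon$ | $-1$ |

Coordinates $j$ and $k$ are positive on the whole polygon. We check that the direction of each side has a negative scalar product with $q(B(y))$, for all $y$ near that side.

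- From 1 to 2, $B(y)=\{j,k\}$. The product is $q_j(\{j,k\})-rq_k(\{j,k\})+O(\varepsilon)$, which is negative by (3.2).
- From 2 to 3, $j\in B(y)$. The product is at most $\varepsilon[2-(C-1)\kappa]<0$.
- From 3 to 4, $B(y)=B$. The product is $rq_k(B)-q_j(B)$, which is negative by (3.2).
- From 4 to 1, $k\in B(y)$, coordinate $k$ falls, and no coordinate rises. The product is negative.

Add the midpoints of two sides, and call the six points $y_0,\dots,y_5$, starting at vertex 1. Choose $\eta$ so that the strict inequalities, and $\max_ly_l\ge\eta$, hold within $3\eta$ of each side. There are finitely many sets $B(y)$, so any $\lambda$ close enough to 1 will do. ∎

**Proof of Theorem 3.3(b).**

*Step 1: The game.* There are a *learner*, three *clock players* and a *starter*. Each of the last four has two main actions. His other $m-2$ actions always pay less than both, so they are never used unless one of them is used in the first period. On the two main actions, $q$ is a Luce rule.

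The starter's main actions are "go" and "rest," which pay him 0 and 1. Those of the clock players are $+$ and $-$. List six clock profiles, with indices modulo 6:
$$\varphi_0=({-}{-}{-}),\ \ \varphi_1=({+}{-}{-}),\ \ \varphi_2=({+}{+}{-}),\ \ \varphi_3=({+}{+}{+}),\ \ \varphi_4=({-}{+}{+}),\ \ \varphi_5=({-}{-}{+}).$$
From $\varphi_n$ to $\varphi_{n+1}$ one clock player changes his action. Call the payoff of his new action minus that of his old one *advantage $n$*, and let the two payoffs sum to zero. Advantage $n+3$ is the negative of advantage $n$.

Put $v:=\lambda-1/\lambda\in(0,1)$. When the starter rests, let advantage $n$ equal
$$1,\ 1,\ v,\ -1,\ -1,\ -v\qquad\text{at}\qquad\varphi_n,\ \varphi_{n+1},\ \dots,\ \varphi_{n+5}.$$
This assigns one value to each of the four action pairs of the other two clock players, so it is a legitimate specification. When the starter rests, the learner's vector of payoffs is $p_n$ at $\varphi_n$, and 0 at the two remaining clock profiles.

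When the starter goes, the learner's vector of payoffs is $Ly_0$, and advantages $-3,-2,-1$ equal $L,\ L/\lambda,\ 0$. Here $L$ is large, and will be chosen last. (Wang [2025] uses a similar first-period device for fictitious play.) The constants in $O(\cdot)$ below depend on neither $L$ nor $n$.

*Step 2: A good event.* With positive probability the following occurs. In the first period the starter goes, the clock plays $\varphi_0$, and the learner plays an action $k$ with $(y_0)_k<0$. In the second period the starter rests. Condition on this event. The starter then rests forever.

Renumber time so that the first period is $t=0$, and include it in all cumulative quantities. At time 0 the clock players have no positive regret. From then on they play a three-person game among themselves, using Luce rules.

Let $U_t\in\mathbb R^m$ be the cumulative payoffs of the learner's $m$ actions, and $Y_t$ his own cumulative payoff. His regrets are $U_t(k)-Y_t$, and $U_0=Ly_0$, $Y_0<0$. Let $M_t$ be the sum, over periods $1,\dots,t$, of his payoff minus its conditional mean given the past and the current clock profile.

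Apply Theorem 2.1(i) to the clock, apply the Hoeffding–Azuma inequality to $M_t$, and take a union bound over $t$. With probability at least $1/2$, both $|M_t|$ and the clock players' maximal cumulative regrets are $O(\sqrt{t\log(t+1)})$ for all $t\ge1$. We work on this event.

Put $\ell_n:=L\lambda^n$ and $e_n:=\ell_n^{2/3}$. For large $L$, the quantities just bounded are at most $e_n$ whenever $t\le2\lambda\ell_n/(\lambda-1)$. During that time, a clock player plays an action for sure if its cumulative advantage exceeds $e_n$, because his other action then has negative regret.

*Step 3: The clock.* Let $\alpha_n(t)$ be cumulative advantage $n$; it moves by at most 1 per period. Put $t_0:=0$, and let $t_{n+1}$ be the first time after $t_n$ at which $\alpha_{n-3}\le0$. Periods $t_n+1,\dots,t_{n+1}$ form *stage $n$*. Define
$$a_n:=\alpha_{n-3}(t_n),\qquad a'_n:=\alpha_{n-2}(t_n),\qquad\theta_n:=\max\{|a_n/\ell_n-1|,\ |a'_n/\ell_{n-1}-1|\}.$$
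Then $\theta_0=0$ and $0\le\alpha_{n-1}(t_n)\le1$.

Assume inductively that $\theta_n\le1/4$ and that each earlier stage $l$ lasted at most $2\ell_l$ periods. Then $a_n,a_n'\ge\ell_n/2$. For large $L$, stage $n$ has three parts.

- While $\alpha_{n-1}\le e_n$, the profile is $\varphi_{n-1}$ or $\varphi_n$, and at both $\alpha_{n-1}$ rises by 1. This lasts at most $e_n+1$ periods, during which $\alpha_{n-3}$ and $\alpha_{n-2}$ stay above $e_n$.
- Next, while $\alpha_{n-3}>e_n$, the profile is $\varphi_n$. In each period $(\alpha_{n-3},\alpha_{n-2},\alpha_{n-1})$ changes by $(-1,v,1)$.
- Finally, the profile is $\varphi_n$ or $\varphi_{n+1}$, and at both $\alpha_{n-3}$ falls by 1. This lasts at most $e_n+1$ periods, during which $\alpha_{n-2}$ and $\alpha_{n-1}$ stay above $e_n$.

Thus stage $n$ has $a_n+O(e_n)\le2\ell_n$ periods, and its profile is $\varphi_n$ in all but $O(e_n)$ *exceptional* ones. Furthermore,
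$$a_{n+1}=a'_n+va_n+O(e_n),\qquad a'_{n+1}=a_n+O(e_n).$$
Since $\ell_{n-1}+v\ell_n=\ell_{n+1}$, we get $\theta_{n+1}\le\theta_n+O(\ell_n^{-1/3})$. These errors are geometrically summable. Hence $\theta_n=O(L^{-1/3})$ for all $n$, which closes the induction when $L$ is large.

*Step 4: The learner.* Let $n(t)$ be the index with $t_n\le t<t_{n+1}$. We have $\ell_ny_n+\ell_np_n=\ell_{n+1}y_{n+1}$. By Step 3, stage $l$ therefore adds $\ell_{l+1}y_{l+1}-\ell_ly_l$ to $U$, up to an error $O(L^{-1/3}\ell_l)$. Summing these errors shows that, for large $L$,
$$\operatorname{dist}\big(U_t/\ell_{n(t)},\,I_{n(t)}\big)\le\eta\qquad\text{for all }t.\tag{3.3}$$

We claim that $Y_t\le\eta\ell_{n(t)}$ for all $t$. Otherwise, let $t$ be the first violation, put $n:=n(t)$, and let $t'<t$ be the last time with $Y_{t'}\le0$. For $t'<\tau<t$ we have $0<Y_\tau\le\eta\ell_{n(\tau)}$. By (3.3), the learner's regret vector at time $\tau$, divided by $\ell_{n(\tau)}$, is within $2\eta$ of $I_{n(\tau)}$. By Lemma 3.4, his conditional mean payoff in period $\tau+1$ is non-positive, unless that period is exceptional. Therefore
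$$Y_t\le Y_{t'+1}+(M_t-M_{t'+1})+O\Big(\sum_{l\le n}e_l\Big)\le O(\ell_n^{2/3}).$$
This is less than $\eta\ell_n$ for large $L$, which proves the claim.

By the claim, (3.3) and Lemma 3.4,
$$\max_k\,[U_t(k)-Y_t]\ \ge\ \max_k\,[U_t(k)-\eta\ell_{n(t)}]\ \ge\ \eta\ell_{n(t)}\ \ge\ \frac{\eta(\lambda-1)}{2\lambda}\,t .$$
So the learner keeps regret. ∎

## 4. The Rate and Fictitious Play

### 4.1. Optimality of the Rate

Both bounds of Theorem 3.3(a) have the right order, apart from the logarithm in the first.

**Proposition 4.1.** *In matching pennies, with payoffs 0 and 1, let both players use the $l_1$ strategy. There is $c>0$ such that $E[\rho^1_T+\rho^2_T]\ge c/\sqrt T$ for all $T$.*

**Proof.** Number the four profiles modulo 4 so that the loser at $r$, by switching, would reach $r+1$. Let $n_r$ count the occurrences of $r$. The four cumulative regrets are the differences $n_r-n_{r-1}$. Put
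$$\Phi_t:=\sum_r[n_r-n_{r-1}]_+=2t(\rho^1_t+\rho^2_t).$$
The increments of $\Phi$ lie in $[-1,1]$. By convexity and (3.1), $\Phi$ is a submartingale.

In a period that raises $\max_rn_r$, the profile $r$ that is played had $n_r\ge n_{r-1}$ and $n_r\ge n_{r+1}$, so $\Phi$ rises by 1. There are at least $T/4$ such periods up to $T$.

Write $\Phi=M+G$, where $M$ is a martingale with $M_0=0$ and $G$ is predictable with increments in $[0,1]$. Then
$$T/4\le\sum_{t\le T}E[(\Phi_t-\Phi_{t-1})^2]\le E[M_T^2]+E[\Phi_T].$$
If $E[\Phi_T]\ge T/8$ we are done. Otherwise $E[M_T^2]\ge T/8$. The increments of $M$ are bounded, so $E[M_T^4]=O(T^2)$, and Hölder's inequality gives $E|M_T|\ge c'\sqrt T$ for some $c'>0$. Finally, $\Phi_T\ge0$ implies $G_T\ge[-M_T]_+$. Hence $E[\Phi_T]=E[G_T]\ge\frac12E|M_T|$. ∎

### 4.2. Two-Person Zero-Sum Games

Let $z^i_t$ be the empirical distribution of player $i$'s actions.

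**Corollary 4.2.** *In a finite two-person zero-sum game, suppose that both players use Luce rules. Then, almost surely,*
$$\max_ku^1(k,z^2_t)-\min_lu^1(z^1_t,l)=O\big(\sqrt{\log t/t}\big),$$
*and the average payoff converges to the value at the same rate.*

**Proof.** The left side equals $\max_kD^1_t(k)+\max_lD^2_t(l)$. Both maxima are non-negative, so the average payoff lies between the two terms on the left, as does the value. Apply Theorem 3.3(a). ∎

The two ends of the $l_p$ family thus behave very differently. Fictitious play converges in zero-sum games (Robinson [1951]), but it can be slower than $t^{-1/2}$ (Daskalakis and Pan [2014], Wang [2025]). Indeed, no positive exponent is valid for all such games (Abernethy, Lazarsfeld and Wibisono [2026]). The $l_1$ strategy has exponent $1/2$ in every one of them. Our proof separates the two through (W1): an action that has just been played may cease to be best, but it never ceases to be better.

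## 5. Discussion and Extensions

**1. Conditional regrets.** For distinct actions $j,k$ of player $i$, let
$$DC^i_t(j,k):=\frac1t\sum_{\tau\le t:\,s^i_\tau=j}\big[u^i(k,s^{-i}_\tau)-u^i(s_\tau)\big],$$
with $DC_0^i:=0$. The empirical distribution is a correlated equilibrium exactly when all these numbers are non-positive. Draw an arrow from $j$ to $k$ when $DC^i_t(j,k)\ge0$, and let $\Lambda(j,k)\in\{0,1\}$ indicate the arrows. As in Section 5 of Hart and Mas-Colell [2001], but now with the $l_1$ potential, let the player use a mixed action $\sigma$ with
$$\sum_j\sigma_j\Lambda(j,k)=\sigma_k\sum_j\Lambda(k,j)\qquad\text{for all }k.\tag{5.1}$$

**Theorem 5.1.** *Suppose that all players follow this rule, in a finite game with payoffs in $[0,1]$. Then (5.1) always has a unique solution. For each $i$ and $T$, with probability at least $1-\delta$,*
$$\sum_{j\ne k}[DC^i_T(j,k)]_+\le(|S^i|-1)\sqrt{\frac{2\log\big((T+1)^{|S|}/\delta\big)}{T}} .$$
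*Hence the empirical distribution converges almost surely to the set of correlated equilibria.*

**Proof.** Let $X_t$ list all the cumulative conditional regrets. Let $w^i_j$ be the number of spanning trees in the arrow graph that are directed toward the root $j$. The Markov chain tree theorem (see Anantharam and Tsoucas [1989]) states that $w^i$ satisfies the equations (5.1). If $w^i\ne0$, then some vertex is reachable from all the others, and so $w^i/Z^i$ is the only probability vector that satisfies them.

Playing $j$ changes only the arrows that leave $j$, and a tree rooted at $j$ contains none of these. This is (W1). At the start all arrows are present, so (W2) holds and $V_T\le|\mathcal X_T|$. In particular, $w^i$ never vanishes during play.

Take $P(x):=\sum_{j\ne k}[x^i(j,k)]_+$, with subgradient $\Lambda$. Then
$$\Lambda\cdot A(j,s^{-i})=\sum_k\Lambda(j,k)\big[u^i(k,s^{-i})-u^i(j,s^{-i})\big].$$
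This has mean zero under $\sigma$ by (5.1), and absolute value at most $|S^i|-1$. Apply Theorem 2.1(i) with $b=2(|S^i|-1)$, then (2.1) and the Borel–Cantelli lemma. ∎

With two actions this rule is the $l_1$ strategy, so Propositions 3.2 and 4.1 apply to it.

**2. Other opponents.** All weights of the separable form $w^j_k=\psi^j_k(R^j_t(k))$ satisfy (W1). If the functions $\psi^j_k$ grow at most polynomially and (W2) holds, then $\log V_T=O(\log T)$. A Luce player therefore has vanishing regret against any mixture of Luce players, players who repeat a fixed mixed action, and $l_p$ players with $1<p<\infty$ who start with some positive regret. The game may also vary along any sequence, fixed in advance, drawn from a finite set of games. To see this, replace $A$ by $A_t$ in Section 2 and note that $|\mathcal X_T|$ is still polynomial.

**3. Strictly positive regrets.** We have counted zero regret as "better," as in Section 4.2 of Hart and Mas-Colell [2001]; their Example 2.5 counts only positive regrets. Suppose that each player uses a fixed mixed action until he has a positive regret, and Luce weights on the positive regrets afterward. Both phases satisfy (W1), and each player changes phase at most once. With $N$ players, the play splits into at most $N+1$ intervals, on each of which it coincides with a play covered by Theorem 2.1. Adding the bounds gives the same almost sure rate.

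**4. Open questions.** We do not know whether $E[\rho^i_t]=O(t^{-1/2})$ holds at every $t$ in every game; Theorem 3.3(a) gives this only on average over time scales. Nor do we know whether two players suffice in Theorem 3.3(b).
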